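# The Sum-Rate Loss of the Two-User Gaussian Multiple-Access Channel with Common Rate-Limited Feedback Is $\Theta(e^{-2R_f})$

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the linear deterministic interference channel, a finite feedback rate is as good as perfect feedback. We ask what replaces this saturation in the two-user Gaussian multiple-access channel, which is the Gaussian interference channel whose two receivers see the same output. The powers are fixed and positive, and both transmitters hear one feedback link of capacity $R_f$ nats per use. We show that the sum-rate capacity falls short of Ozarow's perfect-feedback capacity by $\Theta(e^{-2R_f})$, with constants that depend only on the powers. The link may be noiseless or noisy, and the receiver may code over it arbitrarily. The main step is a converse: every code within $\delta$ of Ozarow's sum-rate must feed back $\frac12\log(1/\delta)-O(1)$ nats per symbol about the channel noise.

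## I. INTRODUCTION

Feedback leaves the capacity of a memoryless point-to-point channel unchanged [1], but it lets the users of a multiple-access channel cooperate [2], [3]. Ozarow [4] found the capacity of the two-user Gaussian multiple-access channel with perfect feedback. His scheme returns every real-valued output to the transmitters, which takes an infinite rate.

Vahid and Avestimehr [5] determined the sum-rate capacity of the symmetric linear deterministic interference channel for every feedback rate. Their formula shows how the perfect-feedback capacity is approached: linearly, until it is reached at a finite rate. They proposed Gaussian networks as the next step. The Gaussian results of [6] hold to within a constant gap, which is too coarse to describe this approach. The multiple-access channel is the natural Gaussian channel on which to describe it, because there the limit is known exactly.

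For this channel, Shaviv and Steinberg [7] gave a scheme with common rate-limited feedback that reaches the Cover–Leung region, which is smaller than Ozarow's. Lapidoth and Wigger [8] studied feedback of the uncoded output through Gaussian noise. For that model, the dependence balance method [9] gives bounds strictly below Ozarow's [10], [11]. These bounds rely on the feedback being a fixed noisy copy of the output. A receiver that codes over the link can instead return decoded messages, hashes, or any other function of its past. To our knowledge, no published bound for such feedback is below Ozarow's at large rates.

The main contribution of this paper is the exact order of the loss. For fixed positive powers and a common feedback link of capacity $R_f$, the loss in sum-rate lies between two constant multiples of $e^{-2R_f}$. Each further bit of feedback therefore buys about a factor of four, and no processing at the receiver can improve this order.

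Achievability follows from quantizing Ozarow's scheme. For the converse, we show that near capacity an auxiliary observer can predict the signal of user 2 very accurately. We then resample the noise while holding the messages and the feedback fixed. Accurate prediction turns out to be possible only if resampling barely moves the noise.

The problem resembles Cover's problem for the relay channel [12], in which a finite-rate link also cannot replace an infinite one. The use of reverse hypercontractivity in Lemma 4.2 follows [13], [14], and the information count in Lemma 4.3 is in the spirit of [9].

Section II states the results. Section III gives the transmission strategy, Section IV proves the converse, and Section V concludes.

## II. PROBLEM SETUP AND THE MAIN RESULT

Logarithms are natural. The channel is
$$Y_t=X_{1t}+X_{2t}+Z_t,\qquad t=1,\dots,n,$$
where the $Z_t$ are independent standard Gaussian variables. A symbol without a time index denotes the whole sequence. The messages $W=(W_1,W_2)$ are independent and uniform, with rates $R_1,R_2$.

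The feedback link is a memoryless channel of capacity $R_f$, used once after each forward use. A noiseless pipe of rate $R_f$ is the basic example. The receiver chooses the link input as any function of $Y^t$, possibly randomized, and both transmitters observe the output $F_t$. Since the link is memoryless, the chain rule gives
$$I(Z;F\mid W)\le nR_f. \tag{1}$$
Given $(Y^t,F^{t-1})$, the symbol $F_t$ is independent of $W$. We call its conditional law the *feedback kernel*.

The input $X_{it}$ is a function of $(W_i,F^{t-1})$, and $\sum_t\mathbb EX_{it}^2\le nP_i$, where $P_1,P_2>0$. The sum-rate capacity $C_{\rm sum}(R_f)$ is the supremum of $R_1+R_2$ over rates achievable with vanishing average error probability.

Put $p=\sqrt{P_1P_2}$ and
$$k^2=1+P_1(1-\rho^2),\qquad \ell^2=1+P_2(1-\rho^2),\qquad \sigma^2=1+P_1+P_2+2\rho p .$$
With perfect feedback the sum-rate capacity is [4]
$$C_\infty=\max_{0\le\rho\le1}\min\{\log\sigma,\ \log k\ell\}. \tag{2}$$
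From now on $\rho\in(0,1)$ is the maximizer, which is determined by $\sigma=k\ell$. Let $\mu=\rho\sqrt{P_1/P_2}$ and $\mu'=\rho\sqrt{P_2/P_1}$. From $\sigma^2=k^2+(1+\mu)^2P_2$ and its mirror image we get
$$k^2(1-\rho^2)=(1+\mu)^2,\qquad \ell^2(1-\rho^2)=(1+\mu')^2. \tag{3}$$

*Theorem 2.1:* For all $P_1,P_2>0$ there are constants $c_1,c_2>0$, depending only on the powers, such that for every common feedback link of capacity $R_f\ge0$,
$$c_1e^{-2R_f}\ \le\ C_\infty-C_{\rm sum}(R_f)\ \le\ c_2e^{-2R_f}.$$

The lower bound comes from a statement about individual codes, valid at every block length.

*Theorem 2.2:* There is a constant $c_3$, depending only on the powers, with the following property. If $\delta>0$ and a code satisfies
$$R_1+R_2\ge C_\infty-\delta,\qquad H(W\mid Y,F)\le n\delta, \tag{4}$$
then
$$\frac1nI(Z;F\mid W)\ \ge\ \frac12\log\frac1\delta-c_3 .$$

We note three consequences.

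- *Noiseless link.* The least feedback rate that comes within $\delta$ of $C_\infty$ is $\frac12\log(1/\delta)+O(1)$ as $\delta\to0$. The saturation found in [5] does not occur.
- *Gaussian link.* If the link is a Gaussian channel with signal-to-noise ratio $S$, the loss with the best feedback code is $\Theta(1/(1+S))$.
- *Separate links.* Suppose that each transmitter has its own link of rate $R_f$, as in [5]. Showing both links to both transmitters can only help, and the receiver can send the same data on both. So the loss lies between $c_1e^{-4R_f}$ and $c_2e^{-2R_f}$. We do not determine its order in this model.

## III. TRANSMISSION STRATEGY

We start with Ozarow's perfect-feedback scheme, in the control form of [15], [16]. Let $\Sigma$ be the covariance matrix with variances $P_1,P_2$ and correlation $\rho$, and let $\alpha_i=(P_i+\rho p)/\sigma^2$. The transmitters update their inputs by
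$$X_{1,t+1}=k(X_{1t}-\alpha_1Y_t),\qquad X_{2,t+1}=-\ell(X_{2t}-\alpha_2Y_t). \tag{5}$$
If the inputs have second-moment matrix $\Sigma$, the two brackets have second moments $P_1/k^2$ and $P_2/\ell^2$. Their cross moment is
$$p\big(\rho-p(1-\rho^2)\big)/\sigma^2=-\rho p/(k\ell).$$
The equality holds because, by (3), both $p(1-\rho^2)^2$ and $\rho(k\ell+1)(1-\rho^2)$ equal $\rho(2+\mu+\mu')$. Thus $\Sigma$ is a fixed point. The update of second moments is monotone, so a matrix that starts below $\Sigma$ stays below it.

The messages select $X_{11}$ and $X_{21}$ from uniform grids in a small symmetric interval. After $r$ rounds the receiver knows $X_{1,r+1}-k^rX_{11}$. It therefore knows $X_{11}$ with mean-square error at most $P_1k^{-2r}$, and similarly for user 2. By Chebyshev's inequality, the rates $(\log k-\eta,\log\ell-\eta)$ have error probability $O(e^{-2\eta r})$. This analysis uses only that the noise has mean zero and variance one and is uncorrelated with the current inputs.

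We now limit the feedback. The receiver forms
$$Y_t'=\Delta\cdot\operatorname{round}(Y_t/\Delta+A_t+A_t'),$$
with $A_t,A_t'$ independent and uniform on $[-\frac12,\frac12]$. For every value of $Y_t$, the error $Y_t'-Y_t$ has mean zero, variance $\nu=\Delta^2/4$ and magnitude at most $3\Delta/2$ [17].

Run the scheme with $Y'$ as the output, so that the noise variance is $1+\nu$, and use powers $P_i/(1+\nu)$. The signal-to-noise ratios are divided by $(1+\nu)^2$. By (2), the sum-rate drops by at most $2\log(1+\nu)\le2\nu$.

To deliver $Y'$, run two groups of $m=r^2$ independent copies of the scheme. While one group uses the forward channel for a round, the link carries the $m$ quantized outputs of the other.

Assume $\nu\le1$ and put $B=(\sqrt{P_1}+\sqrt{P_2})^2+2$. All signals are linear combinations of martingale differences, each sub-Gaussian with parameter proportional to its standard deviation. Their fourth moments are therefore bounded uniformly in time. So in each round, with probability $1-O(1/m)$, transmitter $i$ needs energy at most $mP_i$ and the quantized vector has squared norm at most $2Bm$. A transmitter that would need more energy stays silent, which enforces the power constraint even after a feedback error.

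By comparing volumes, at most $(B'/\Delta)^m$ points of $\Delta\mathbb Z^m$ have squared norm at most $2Bm$, where $B'=\sqrt{2\pi e}\,(\sqrt{2B}+1)$. Take $\Delta=2B'e^{-R_f}$. The link then operates below capacity, with error probability exponentially small in $m$. The total error probability is $O(r/m)+O(me^{-2\eta r})$, which tends to zero.

Hence the loss is at most $2B'^2e^{-2R_f}$ whenever $R_f\ge\log B'$. Enlarging the constant covers smaller $R_f$. This proves the upper bound in Theorem 2.1.

## IV. CONVERSE

Fix a code satisfying (4). We may assume that $\delta$ is small, since otherwise Theorem 2.2 is trivial. The constants $C,c>0$, and those in $O(\cdot)$, depend only on the powers and may change from line to line. We write $\operatorname{av}$ for the average over $t$, and $\phi_v$ for the centered Gaussian density with variance $v$ per coordinate.

We use two standard facts. The first is the Donsker–Varadhan inequality
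$$\mathbb E_Pf\le D(P\|Q)+\log\mathbb E_Qe^f .$$
The second is the I-MMSE relation [18]: in Gaussian noise, the derivative of mutual information with respect to the signal-to-noise ratio is half the minimum mean-square error.

The goal is Lemma 4.6, which says that the messages and the feedback determine the noise at all scales between $\delta$ and $1$. We begin by recording what near-equality in Ozarow's bound implies. Let
$$V_t=X_{1t}-\mu X_{2t}+Z_t,\qquad \mathcal H_t=(W_2,Y^{t-1},F^{t-1}).$$

*Lemma 4.1:* We have $R_1=\log k+O(\delta)$, $R_2=\log\ell+O(\delta)$, and
$$\operatorname{av}h(V_t|\mathcal H_t)\ge\tfrac12\log(2\pi ek^2)-O(\delta),$$
$$\operatorname{av}\mathbb ED(P_{V_t|\mathcal H_t}\|\phi_{k^2})=O(\delta),\qquad \operatorname{av}D(P_{Y_t}\|\phi_{\sigma^2})=O(\delta).$$

*Proof:* Put $\kappa=\operatorname{av}\mathbb EX_{1t}X_{2t}-\rho p$. The power constraints give $\operatorname{av}\mathbb EV_t^2\le k^2-2\mu\kappa$ and $\operatorname{av}\mathbb EY_t^2\le\sigma^2+2\kappa$. Expand $I(W_1;Y,F|W_2)$, $I(W_2;Y,F|W_1)$ and $I(W;Y,F)$ by the chain rule. The feedback symbols contribute nothing, so
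$$\begin{aligned}
R_1-\delta&\le\operatorname{av}h(V_t|\mathcal H_t)-\tfrac12\log2\pi e\le\tfrac12\log(k^2-2\mu\kappa),\\
R_2-\delta&\le\tfrac12\log(\ell^2-2\mu'\kappa),\\
R_1+R_2-\delta&\le\operatorname{av}h(Y_t)-\tfrac12\log2\pi e\le\tfrac12\log(\sigma^2+2\kappa).
\end{aligned}$$
The third line gives $\kappa\ge-O(\delta)$. The first two then bound $R_1$ and $R_2$ from above, and (4) bounds them from below. The first line now gives $\kappa\le O(\delta)$. So all the displayed inequalities are tight to within $O(\delta)$. Each divergence is a Gaussian cross-entropy minus an entropy, and the claims follow. ∎

The next lemma lets us treat $V_t$ as Gaussian at a cost linear in $\delta$.

*Lemma 4.2:* Let $X$ be a function of $\mathcal H$ with finite variance, and suppose that $\mathbb ED(P_{V|\mathcal H}\|\phi_v)\le d_0$. Let $N\sim\phi_v$ and $N'\sim\phi_{qv}$ be independent of each other and of $X$, where $q>0$. Then
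$$I(\mathcal H;X+V)\ge I(X;X+N+N')-d_0/q .$$

*Proof:* Borell's reverse hypercontractive inequality [19], with exponents $0$ and $-q$, states that for positive $f$ and $\bar f(y)=\mathbb Ef(y+N')$,
$$-\tfrac1q\log\mathbb E\,\bar f(N)^{-q}\ \ge\ \mathbb E\log f(N+N').$$
Let $f(x,y)=p(y|x)/p(y)$ for the channel $X\mapsto X+N+N'$, and smooth it in $y$ to get $\bar f$. Then $\mathbb E\bar f(X,y)=1$ for every $y$. Hence
$$I(\mathcal H;X+V)\ge\mathbb E\log\bar f(X,X+V).$$
Given $\mathcal H$, apply the Donsker–Varadhan inequality to $-q\log\bar f$, and then Borell's inequality. This bounds the right side below by $\mathbb E\log f(X,X+N+N')-d_0/q$. ∎

We now introduce the observer. Choose $b,g>0$ with
$$b+g=1,\qquad \frac bg=\frac{\mu(1+\mu)}{\rho^2k^2},$$
and put $a=(b+\mu)^2/k^2$. By (3),
$$\frac{k^2(a-b^2)}{g^2}=\mu^2+2\mu(1+\mu)\frac bg-\rho^2k^2\frac{b^2}{g^2}=\frac{\mu^2}{\rho^2}=\frac{P_1}{P_2}. \tag{6}$$

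Fix $\tau>0$ such that $\tau+\delta/\tau$ is smaller than a suitable constant. The letter $\varepsilon$ will denote any quantity bounded by $C(\tau+\delta/\tau)^c$.

Let $\xi_t\sim\phi_\tau$ and $N_t\sim\phi_{1/a}$ be new independent noises, which do not affect the operation of the code. Adjoin their pasts to $\mathcal H_t$; Lemma 4.1 is unchanged. Define
$$U_t=X_{1t}+bX_{2t}+Z_t+\xi_t,\qquad L_t=X_{2t}+N_t,\qquad \mathcal O_t=(U^{t-1},L^{t-1},F^{t-1}).$$
Note that $\mathcal O_t$ is a function of $\mathcal H_t$. The observer's estimate and its scaled error are
$$\hat X_t=\mathbb E[X_{2t}\mid\mathcal O_t,L_t],\qquad E_t=g(\hat X_t-X_{2t}).$$
Since $E_t$ is independent of $\xi_t$, we have $\mathbb E\langle\xi,E\rangle=0$.

*Lemma 4.3:* The observer satisfies
$$\operatorname{av}\mathbb EE_t^2\le(\ell^2-1)\tau(1+\varepsilon), \tag{7}$$
$$\operatorname{av}\big[I(X_{2t};L_t|\mathcal O_t)+h(U_t|\mathcal O_t)\big]\le R_1+\tfrac12\log2\pi e+\varepsilon. \tag{8}$$

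*Proof:* Consider observing $X_{2t}$ in fresh Gaussian noise of variance $1/\alpha$, given $\mathcal O_t$. Let $J(\alpha)$ and $\operatorname{mmse}(\alpha)$ be the time averages of the conditional mutual information and of the minimum mean-square error. Then $J'=\operatorname{mmse}/2$, and $\operatorname{mmse}$ is nonincreasing.

Since $\mathcal O_{t+1}$ contains $(\mathcal O_t,U_t)$, we have $\sum_tI(W_1;U_t|\mathcal O_t)\le nR_1$. Also $X_{1t}$ is a function of $(W_1,\mathcal O_t)$, so
$$h(U_t|W_1,\mathcal O_t)\le h(bX_{2t}+Z_t+\xi_t|\mathcal O_t).$$
Together these give
$$\operatorname{av}h(U_t|\mathcal O_t)\le R_1+\tfrac12\log\big(2\pi e(1+\tau)\big)+J(b^2). \tag{9}$$

On the other hand, $U_t=(b+\mu)X_{2t}+V_t+\xi_t$, so
$$h(U_t|\mathcal O_t)=h(V_t+\xi_t|\mathcal H_t)+I(\mathcal H_t;U_t|\mathcal O_t).$$
By the conditional entropy power inequality, Jensen's inequality and Lemma 4.1, the first term averages at least $\frac12\log(2\pi e(k^2+\tau))-O(\delta)$.

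For the second term, apply Lemma 4.2 given $\mathcal O_t$, with noise $V_t+\xi_t$, variance $v=k^2+\tau$ and $q=\sqrt{\delta/\tau}$. Adding $\xi_t$ does not increase the divergence in Lemma 4.1. So this term averages at least $J(a')-O(\sqrt{\delta\tau})$, where
$$a'=\frac{(b+\mu)^2}{(1+q)(k^2+\tau)}\in[a-\varepsilon,a].$$
Comparing with (9) gives
$$\tfrac12(a'-b^2)\operatorname{mmse}(a)\le J(a')-J(b^2)\le\tfrac\tau2(1-k^{-2})+\varepsilon\tau .$$
By (6), $g^2\operatorname{mmse}(a)\le\tau(k^2-1)(P_2/P_1)(1+\varepsilon)$, which is (7).

By (9) and $b^2<a$, inequality (8) follows once we show $J(a)\le\varepsilon$. Write $X=X_{2t}$. Let $X'$ be a conditionally independent copy given $\mathcal O_t$, and $X''$ one given $(\mathcal O_t,L_t)$. Given $\mathcal O_t$, the density of $(X,X'')$ with respect to $(X,X')$ is
$$\int\frac{\phi_{1/a}(l-x)\,\phi_{1/a}(l-x')}{p(l|\mathcal O_t)}\,dl\ \ge\ 2^{-1/2}e^{-a(x-x')^2/4},$$
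because $p(l|\mathcal O_t)\le\sqrt{a/2\pi}$. Split $\frac12\mathbb E(X-X')^2$ according to whether both copies lie in $[-A,A]$. This gives
$$\operatorname{mmse}(0)\le\sqrt2\,e^{aA^2}\operatorname{mmse}(a)+4\operatorname{av}\mathbb E\big[X_{2t}^2\mathbf 1\{|X_{2t}|>A\}\big].$$

Since $Y_t=(1+\mu)X_{2t}+V_t$, we have $|X_{2t}|\le|Y_t|+|V_t|$. Apply the Donsker–Varadhan inequality to $y^2\mathbf 1\{|y|>A/2\}/(4\sigma^2)$, for both $Y_t$ and $V_t$. By Lemma 4.1, the last term above is at most $C(e^{-cA^2}+\delta)$. Choosing $e^{aA^2}=\tau^{-1/2}$ gives $J(a)\le\frac a2\operatorname{mmse}(0)\le\varepsilon$. ∎

The constant $\ell^2-1$ in (7) is just large enough to carry rate $\log\ell$ through noise of variance $\tau$. The next lemma exploits this lack of slack. Put
$$\Omega=(W,F,N),\qquad \tilde Z=Z+\xi,\qquad G_t=Y_t-U_t=gX_{2t}-\xi_t .$$
The inputs and $L$ are functions of $\Omega$. Hence $Y$ is a function of $(\Omega,Z)$, while $U$ and $E=E(\Omega,\tilde Z)$ are functions of $(\Omega,\tilde Z)$.

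Let $\mathcal B_t=(\mathcal O_t,L_t,G^{t-1})$. A *forecast* $\gamma$ is a sequence of positive conditional densities $\gamma_t(\cdot|\mathcal B_t)$. Its loss is $-\sum_t\mathbb E\log\gamma_t(G_t|\mathcal B_t)$. The *Gaussian forecast* has mean $g\hat X_t$ and variance $\ell^2\tau$. Its error is $g\hat X-G=\xi+E$.

*Lemma 4.4:*

(a) Every forecast satisfies
$$\sum_t\mathbb ED(P_{G_t|\mathcal B_t}\|\gamma_t)\le\operatorname{loss}(\gamma)-\tfrac n2\log(2\pi e\ell^2\tau)+\varepsilon n .$$

(b) Let $Z^*$ be coupled with $(\Omega,\tilde Z)$ in any way such that $(\Omega,Z^*)$ has the law of $(\Omega,Z)$. Then $\xi^*=\tilde Z-Z^*$ satisfies
$$h(\xi^*|\Omega,Z^*)\le\tfrac n2\log(2\pi\tau)+\frac{\mathbb E\|\xi^*+E\|^2}{2\ell^2\tau}+\varepsilon n .$$

*Proof:* Let $P$ be the true law of $(W,L,G,U,F)$. Define another law $Q$ as follows. At time $t$, draw $L_t$ from $p(\cdot|\mathcal O_t)$, then $G_t$ from $\gamma_t$, and then $U_t$ from $p(\cdot|\mathcal O_t)$, where $p$ denotes the true conditional densities. Set $Y_t=U_t+G_t$ and draw $F_t$ from the feedback kernel. After time $n$, draw $W$ from $P(\cdot|Y,F)$.

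The feedback kernels appear in both laws and cancel. Given $W$ and the past, the map $(N_t,Z_t,\xi_t)\mapsto(L_t,G_t,U_t)$ preserves volume. Therefore
$$\log\frac{dP}{dQ}=\Lambda_1+\Lambda_2+\log\phi_\tau(\xi)-\sum_t\log\gamma_t(G_t|\mathcal B_t), \tag{10}$$
where
$$\Lambda_1=\log\frac{P(W)\phi_1(Z)}{P(W|Y,F)},\qquad \Lambda_2=\log\frac{\phi_{1/a}(N)}{\prod_tp(L_t|\mathcal O_t)\,p(U_t|\mathcal O_t)} .$$
By (4), (8) and Lemma 4.1,
$$\mathbb E(\Lambda_1+\Lambda_2)\le-nR_2+\varepsilon n\le-n\log\ell+\varepsilon n. \tag{11}$$
Part (a) follows by taking the expectation of (10) and using the chain rule for $D(P\|Q)$.

For (b), use the Gaussian forecast. We may assume that the entropy on the left is finite. Let $P^*$ be the law obtained by replacing $(Z,\xi)$ with $(Z^*,\xi^*)$. Under $P$, the vector $\xi$ is independent of $(\Omega,Z)$. So
$$D(P^*\|P)=-h(\xi^*|\Omega,Z^*)-\mathbb E\log\phi_\tau(\xi^*).$$
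The term $\Lambda_1$ depends only on $(\Omega,Z)$, and $\Lambda_2$ only on $(\Omega,\tilde Z)$. Both therefore keep their means under $P^*$. By (10),
$$0\le D(P^*\|Q)=-h(\xi^*|\Omega,Z^*)+\mathbb E(\Lambda_1+\Lambda_2)+\tfrac n2\log(2\pi\ell^2\tau)+\frac{\mathbb E\|\xi^*+E\|^2}{2\ell^2\tau}.$$
Now use (11). ∎

Although $E$ is a function of $(\Omega,Z+\xi)$, it is nearly a function of $(\Omega,\xi)$ alone.

*Lemma 4.5:* Suppose that $(\Omega,Z^*)$ has the law of $(\Omega,Z)$ and that $\xi$ is independent of $(\Omega,Z,Z^*)$. Then $E^*=E(\Omega,Z^*+\xi)$ satisfies
$$\operatorname{av}\mathbb E|E_t-E_t^*|^{4/3}\le\varepsilon\tau^{2/3}.$$

*Proof:* By (7), the Gaussian forecast has loss at most $\frac n2\log(2\pi e\ell^2\tau)+\varepsilon n$. So does the forecast $\gamma_t'=P_{G_t|G^{t-1},F^{t-1}}$, because its loss is
$$\sum_tI(W_2;G_t|G^{t-1},F^{t-1})+h(\xi)\le nR_2+\tfrac n2\log(2\pi e\tau).$$
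By Lemma 4.4(a) and Pinsker's inequality, the two forecasts are within average expected total variation distance $\varepsilon$ of each other.

The runs $(\Omega,Z,\xi)$ and $(\Omega,Z^*,\xi)$ have the same law. They share $G$ and $F$, and hence $\gamma'$. So their Gaussian forecasts are within average expected distance $\varepsilon$. These forecasts have variance $\ell^2\tau$, and their means differ by $E_t-E_t^*$. Thus $S_t=|E_t-E_t^*|/\sqrt\tau$ satisfies $\operatorname{av}\mathbb E\min(S_t,1)\le\varepsilon$.

By (7), $\operatorname{av}\mathbb ES_t^2\le C$. The Cauchy–Schwarz inequality on the event $S_t>1$ gives $\operatorname{av}\mathbb ES_t\le\varepsilon$. Hölder's inequality then gives $\operatorname{av}\mathbb ES_t^{4/3}\le\varepsilon$. ∎

For an independent vector $\zeta\sim\phi_s$, define
$$M(s)=\tfrac1n\mathbb E\big\|Z-\mathbb E[Z\mid\Omega,Z+\zeta]\big\|^2 .$$
Clearly $M(s)\le\min(s,1)$. Without $\Omega$ this error would be $s/(1+s)$.

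*Lemma 4.6:* For $\delta\le s\le1$, we have $M(s)\le Cs\,(s+\delta/s)^c$.

*Proof:* Put $x=s+\delta/s$, which we may assume is small, and write $M=M(s)$. Let $\tau=Ks$, with $K\ge2$ chosen at the end.

*The coupling.* Let $T=Z+\zeta$. Given $(\Omega,T)$, draw $Z^*$ independently from the conditional law of $Z$. Put $d=Z-Z^*$ and $\zeta^*=T-Z^*=\zeta+d$. Then $(\Omega,Z^*,\zeta^*)$ has the law of $(\Omega,Z,\zeta)$. We have $\mathbb E\|d\|^2=2nM$. Since $\mathbb E\|\zeta+d\|^2=\mathbb E\|\zeta\|^2$, we also have $\mathbb E\langle\zeta,d\rangle=-nM$.

For $\lambda\in[0,1]$ and $\beta=1-\lambda$, take
$$\xi=\lambda\zeta+\xi^\perp,$$
where $\xi^\perp\sim\phi_{\tau-\lambda^2s}$ is independent of everything else. For every $\lambda$, the triple $(\Omega,Z,\xi)$ has the law used in the preceding lemmas. Moreover
$$\xi^*=\xi+d=\lambda\zeta^*+\xi^\perp+\beta d,\qquad \mathbb E\|\xi^*\|^2=n(\tau+2\beta M).$$

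*Two bounds on the entropy.* Given $(\Omega,Z^*)$, the vector $\lambda\zeta^*+\xi^\perp$ has density $\phi_\tau$. Condition further on $(\zeta^*,d)$ and use the convexity of divergence. Since $\tau-\lambda^2s\ge\tau/2$,
$$\mathbb ED(P_{\xi^*|\Omega,Z^*}\|\phi_\tau)\le\frac{\beta^2\,\mathbb E\|d\|^2}{2(\tau-\lambda^2s)}\le\frac{2n\beta^2M}{\tau}.$$
Hence
$$\tfrac1nh(\xi^*|\Omega,Z^*)\ge\tfrac12\log(2\pi e\tau)+\frac{(\beta-2\beta^2)M}{\tau}.$$
Let $\Gamma(\lambda)=\frac1n\mathbb E\langle d,E\rangle$. Lemma 4.4(b) and (7) give
$$\tfrac1nh(\xi^*|\Omega,Z^*)\le\tfrac12\log(2\pi e\tau)+\frac{\beta M+\Gamma(\lambda)}{\ell^2\tau}+\varepsilon .$$
Choose $\beta=(1-\ell^{-2})/4$, which is a positive constant. The two bounds yield
$$2\beta^2M\le|\Gamma(\lambda)|+\varepsilon\tau. \tag{12}$$

*The cross term.* We bound $\Gamma$ at the two endpoints and interpolate. Given $(\Omega,T)$, the vector $Z^*$ is independent of $(Z,\xi)$. So for every $\lambda$,
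$$n\Gamma(\lambda)=\mathbb E\big\langle Z-\mathbb E[Z|\Omega,Z+\zeta],\ E(\Omega,Z+\xi)\big\rangle. \tag{13}$$

1) At $\lambda=1$, we have $Z+\xi=T+\xi^\perp$. The orthogonality principle gives $\Gamma(1)=0$.

2) At $\lambda=0$, the vector $\xi$ is independent of $(\Omega,Z,Z^*)$, and $Z,Z^*$ are exchangeable given $\Omega$. Thus $n\Gamma(0)=\frac12\mathbb E\langle d,E-E^*\rangle$. Since $d=\zeta^*-\zeta$, we have $\mathbb Ed_t^4\le Cs^2$. Hölder's inequality and Lemma 4.5 give $|\Gamma(0)|\le\varepsilon\tau$.

3) Given $(\Omega,Z)$, the two vectors in (13) are fixed functions of $\zeta/\sqrt s$ and of $\xi/\sqrt\tau$. These are standard Gaussian vectors with correlation $\lambda/\sqrt K$. Expanding in Hermite polynomials gives
$$\Gamma(\lambda)=\sum_{j\ge0}\lambda^jK^{-j/2}\Gamma_j,$$
with coefficients that do not depend on $\lambda$. By the Cauchy–Schwarz inequality and (7), $\sum_j|\Gamma_j|\le C\sqrt{M\tau}\le Cs\sqrt K$.

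The terms $j=0,1$ cancel in $\Gamma(\lambda)-(1-\lambda)\Gamma(0)-\lambda\Gamma(1)$. Therefore
$$|\Gamma(\lambda)|\le\varepsilon\tau+Cs/\sqrt K .$$

*The choice of $K$.* Since $\tau+\delta/\tau\le Kx$, inequality (12) becomes
$$M\le Cs\big(K^{-1/2}+K(Kx)^c\big),$$
where we may take $c\le1$. Choose $K=x^{-c/4}$. For small $x$, we have $K\ge2$ and $Kx$ is small, as required. We obtain $M\le Cs\,x^{c/8}$. ∎

We can now finish the converse. Let $\zeta\sim\phi_\delta$. By the I-MMSE relation and Lemma 4.6,
$$\frac1nI(Z;Z+\zeta\mid\Omega)=\frac12\int_\delta^\infty\frac{M(s)}{s^2}\,ds\le\frac12+C\int_\delta^1\Big(s+\frac\delta s\Big)^c\frac{ds}s\le c_3,$$
where $c_3$ does not depend on $\delta$. The noise $N$ is independent of $(W,F,Z)$, and $W$ is independent of $Z$. Hence $I(Z;\Omega)=I(Z;F|W)$, and
$$\frac n2\log\Big(1+\frac1\delta\Big)=I(Z;Z+\zeta)\le I(Z;F\mid W)+nc_3 .$$
This proves Theorem 2.2.

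Finally, take any $\delta>C_\infty-C_{\rm sum}(R_f)$. By Fano's inequality, some sufficiently long code satisfies (4). Theorem 2.2 and (1) then give $\delta\ge e^{-2c_3}e^{-2R_f}$. Letting $\delta$ decrease to $C_\infty-C_{\rm sum}(R_f)$ proves the lower bound in Theorem 2.1. ∎

## V. CONCLUSION

For the two-user Gaussian multiple-access channel with fixed positive powers, a common feedback link of capacity $R_f$ loses $\Theta(e^{-2R_f})$ in sum-rate relative to perfect feedback. Up to an additive constant, the feedback rate needed to come within $\delta$ of Ozarow's capacity equals the rate needed to describe the noise with mean-square error $\delta$.

Our constants $c_1$ and $c_2$ do not match, and the leading constant remains open. So does the order of the loss with two separate links. Another question is whether the same law holds for Gaussian interference channels with distinct outputs, where the perfect-feedback capacity is in general unknown.

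## REFERENCES

[1] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, 1956.

[2] N. T. Gaarder and J. K. Wolf, "The capacity region of a multiple-access discrete memoryless channel can increase with feedback," *IEEE Trans. Inf. Theory*, 1975.

[3] T. M. Cover and C. S. K. Leung, "An achievable rate region for the multiple-access channel with feedback," *IEEE Trans. Inf. Theory*, 1981.

[4] L. H. Ozarow, "The capacity of the white Gaussian multiple access channel with feedback," *IEEE Trans. Inf. Theory*, 1984.

[5] A. Vahid and A. S. Avestimehr, "The two-user deterministic interference channel with rate-limited feedback," *Proc. IEEE ISIT*, 2010.

[6] A. Vahid, C. Suh, and A. S. Avestimehr, "Interference channels with rate-limited feedback," *IEEE Trans. Inf. Theory*, 2012. arXiv:1103.5426.

[7] D. Shaviv and Y. Steinberg, "On the multiple-access channel with common rate-limited feedback," *IEEE Trans. Inf. Theory*, 2013.

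[8] A. Lapidoth and M. Wigger, "On the AWGN MAC with imperfect feedback," *IEEE Trans. Inf. Theory*, 2010. arXiv:0902.0947.

[9] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, 1989.

[10] M. Gastpar and G. Kramer, "On cooperation via noisy feedback," *Proc. Int. Zurich Seminar on Communications*, 2006.

[11] R. Tandon and S. Ulukus, "Dependence balance based outer bounds for Gaussian networks with cooperation and feedback," *IEEE Trans. Inf. Theory*, 2011. arXiv:0812.1857.

[12] X. Wu, L. P. Barnes, and A. Özgür, "'The capacity of the relay channel': Solution to Cover's problem in the Gaussian case," *IEEE Trans. Inf. Theory*, 2019.

[13] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," *Mathematical Statistics and Learning*, 2019.

[14] J. Liu and A. Özgür, "Capacity upper bounds for the relay channel via reverse hypercontractivity," *IEEE Trans. Inf. Theory*, 2020.

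[15] N. Elia, "When Bode meets Shannon: Control-oriented feedback communication schemes," *IEEE Trans. Automatic Control*, 2004.

[16] E. Ardestanizadeh, M. Wigger, Y.-H. Kim, and T. Javidi, "Linear-feedback sum-capacity for Gaussian multiple access channels," *IEEE Trans. Inf. Theory*, 2012. arXiv:1002.1781.

[17] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. Inf. Theory*, 1993.

[18] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[19] C. Borell, "Positivity improving operators and hypercontractivity," *Mathematische Zeitschrift*, 1982.
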